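# A Short Proof of Achievability for DNA Storage with Short Molecules

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a DNA storage system that holds $M$ unordered molecules of length $\beta\log M$ over an alphabet $\mathcal A$, and reads them without sequencing errors at a fixed coverage depth. For $\gamma=\beta\log|\mathcal A|\in(0,1)$, Tamir, Weinberger and Guillén i Fàbregas proved that reliable codes of log-cardinality $(\frac{1-\gamma}{2}+o(1))M^{\gamma}\log M$ exist, as conjectured by Shomorony and Heckel. We give a short, self-contained proof of this theorem. Codewords are chosen greedily to be far apart in $\ell_1$ distance. A variance bound controls the error probability, and a comparison of two volumes counts the codewords. The proof needs no random coding, Poissonization, outer code or exponential tail bound. As a complement, we show that the explicit scheme of Su, Wang and Guruswami keeps the same scaling when its Poisson resampling and its Reed–Solomon code are removed.

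**Index Terms:** DNA storage, frequency-based channel, Gilbert bound, permutation channel.

## I. Introduction

Synthetic DNA is a dense and durable storage medium [1], [2], but it does not keep the stored molecules in order. The *shuffling-sampling channel* [3] models this feature. A message is written as a pool of $M$ molecules, each a string of length $L=\beta\log M$ over an alphabet $\mathcal A$. The reader draws $K$ molecules from the pool, uniformly and with replacement, and sequences them. Throughout this paper, sequencing is noiseless and $K/M$ is fixed.

When $\beta<1/\log|\mathcal A|$, there are only $M^{\beta\log|\mathcal A|}$ possible strings, far fewer than there are molecules. In this *short molecule regime*, the message is carried by the number of copies of each string. Shomorony and Heckel [3, Conjecture 4] conjectured that the largest log-cardinality of a reliable codebook is asymptotically

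$$
\frac{1-\beta\log|\mathcal A|}{2}\cdot M^{\beta\log|\mathcal A|}\log M. \tag{1}
$$

Gerzon, Shomorony and Weinberger [4] proved the converse part of the conjecture, and the direct part for $\beta>1/(2\log|\mathcal A|)$. Tamir, Weinberger and Guillén i Fàbregas [5] proved the direct part in the whole regime, by analyzing maximum likelihood decoding of a quantized Dirichlet ensemble. They also gave an explicit partition code that attains (1) for $\beta>1/(3\log|\mathcal A|)$. Su, Wang and Guruswami [6] later covered the whole regime, for $|\mathcal A|=4$, with a low-complexity scheme built on Poisson resampling and Reed–Solomon codes. Theirs is the simplest earlier proof that we know.

Our main contribution is a simpler proof of the main theorem of [5], for every alphabet, every $\beta\in(0,1/\log|\mathcal A|)$ and every coverage depth. It rests on two facts. With $n$ possible strings, the frequencies of the reads lie at expected $\ell_1$ distance at most $\sqrt{n/K}$ from those of the pool. And the simplex of frequency vectors contains at least $(6\delta)^{-(n-1)}$ points at mutual distance $2\delta$ or more. Taking $\delta$ slightly larger than $\sqrt{n/K}$ gives (1).

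Like the proof in [5], this argument does not give an efficient code. We therefore add a second, independent proof, which strips the scheme of [6] down to an uncoded one.

The tools of the main proof are classical. The greedy choice of codewords is Gilbert's [7], and counting by volumes is standard in the theory of metric entropy [8]. The bound $\sqrt{n/K}$ is folklore in distribution estimation [9]. For the related permutation channel, Kovačević and Tan [10] studied $\ell_1$ codes in the discrete simplex against worst-case errors. Lattice points of the simplex were used as messages, over an alphabet of fixed size, by Makur [11] and, with volume estimates, by Feng et al. [12]. What we add is the observation that the greedy bound and the estimation bound already give (1) when the number of strings grows with $M$.

Section II fixes the model. Section III presents the greedy code and the main theorem, and compares the argument with earlier ones. Section IV presents the explicit code. Sections V and VI contain the proofs, and Section VII concludes.

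## II. Notation and Problem Formulation

### A. Notation

Logarithms are natural, and $[n]=\{1,\dots,n\}$. For $\boldsymbol v\in\mathbb R^{n-1}$ we write $\|\boldsymbol v\|_1=\sum_i|v(i)|$, and $\operatorname{vol}$ denotes Lebesgue measure on $\mathbb R^{n-1}$. We represent the probability simplex on $n$ letters by its first $n-1$ coordinates:

$$
\mathcal S=\{\boldsymbol z\in[0,\infty)^{n-1}:\ \|\boldsymbol z\|_1\le 1\}.
$$

### B. Problem Formulation

Fix a finite alphabet $\mathcal A$ with $|\mathcal A|\ge2$, a length parameter $\beta\in(0,1/\log|\mathcal A|)$, and a coverage depth $\xi>0$. Put

$$
\gamma=\beta\log|\mathcal A|\in(0,1),\qquad L=\beta\log M,\qquad n=|\mathcal A|^L=M^\gamma,\qquad K=\xi M. \tag{2}
$$

As in [5], we treat $L$ and $K$ as integers. Our finite-length bounds hold for arbitrary integers $n\ge2$ and $M,K\ge1$, and our limits are unchanged if only $n/M^\gamma\to1$ and $K/M\to\xi$.

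List the strings of $\mathcal A^L$ as $\boldsymbol a_1,\dots,\boldsymbol a_n$. A codeword is a multiset of at most $M$ strings. Ours will contain exactly $M$, so a codeword is determined by the fractions $p(1),\dots,p(n-1)$ of its molecules that equal $\boldsymbol a_1,\dots,\boldsymbol a_{n-1}$. All remaining molecules equal $\boldsymbol a_n$. The available codewords are thus the points of

$$
\mathcal G=\{\boldsymbol p\in\mathcal S:\ M\boldsymbol p\in\mathbb Z^{n-1}\}.
$$

The decoder sees $K$ independent uniform draws from the stored multiset. For $i\in[n-1]$, let $U(i)$ be the number of draws equal to $\boldsymbol a_i$, and let $\hat Q(i)=U(i)/K$. If $\boldsymbol p$ is stored, then

$$
U(i)\sim\operatorname{Binomial}(K,p(i)). \tag{3}
$$

For a codebook $\mathcal C_M\subseteq\mathcal G$ and a decoder, $\varepsilon_M$ denotes the largest error probability over all codewords. It bounds from above the average error probability considered in [5].

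## III. Greedy Packing

Fix a radius $\delta\ge n/M$. Scan $\mathcal G$ in any order, and keep a point whenever its $\ell_1$ distance from every previously kept point is at least $2\delta$. The codebook $\mathcal C_M$ consists of the first $\lceil(6\delta)^{-(n-1)}\rceil$ points kept. The decoder outputs a codeword nearest to $\hat{\boldsymbol Q}$ in $\ell_1$ distance.

The following statement is [5, Theorem 1], with maximal error probability in place of average error probability. Its proof is in Section V.

**Theorem 1.** *Let $\beta\in(0,1/\log|\mathcal A|)$ and $\xi>0$, and let sequencing be noiseless. Then the shuffling-sampling channel admits codebooks $\mathcal C_M$ with $\varepsilon_M\to0$ and*

$$
\lim_{M\to\infty}\frac{\log|\mathcal C_M|}{M^{\beta\log|\mathcal A|}\log M}=\frac{1-\beta\log|\mathcal A|}{2}. \tag{4}
$$

We obtain it from a finite-length bound, proved in the same section.

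**Proposition 1.** *For all integers $n\ge2$ and $M,K\ge1$, and every $\delta\ge n/M$, the scan keeps at least $(6\delta)^{-(n-1)}$ points, and the resulting code satisfies*

$$
\varepsilon_M\le\frac1\delta\sqrt{\frac nK}. \tag{5}
$$

The proof uses the channel only through $\mathbb E[U(i)]=Kp(i)$ and $\operatorname{Var}[U(i)]\le Kp(i)$. Both results therefore also hold for the Poisson sampling model of [3], in which $U(i)\sim\operatorname{Poisson}(Kp(i))$, and for sampling without replacement when $K\le M$.

### A. Comparison with [5] and [6]

The proof in [5] bounds the probability that a random competing codeword is more likely than the stored one. This takes a quantization estimate, the product-moment formula of the Dirichlet distribution, two Gamma function inequalities, and a passage from Kullback–Leibler to $\chi^2$ divergence. Markov's inequality is then applied to the $\chi^2$ divergence between the reads and the codeword. Only this last step has a counterpart in our proof. Once the codewords are separated by construction, there are no competitors to analyze.

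The proof in [6, Sec. IV] writes the symbols of a Reed–Solomon codeword as equally spaced frequencies, and adds a second Reed–Solomon layer when the field is too small. It couples the reads with a Poisson point process and resamples them to make the counts independent. A Poisson tail bound then controls each symbol, and a Chernoff bound controls the number of wrong symbols. Our proof has none of these steps. It needs no independence between the counts, because it only adds their expected errors.

The extra work in [6] does buy more than Theorem 1 asserts. That scheme is efficient, and at a fixed gap from (1) its error probability is exponentially small in $n$. In Section V the error bound is only $1/(\sqrt\xi\log M)$.

## IV. Uncoded Rounding

This section is not needed for Theorem 1. It shows that an explicit code also has a short analysis.

Choose positive integers $q$ and $s$ with $nqs\le M$. A message is a vector $\boldsymbol u\in\{0,\dots,q-1\}^{n-1}$. The encoder stores $s\,u(i)$ copies of $\boldsymbol a_i$ for each $i\in[n-1]$, and fills the pool up to $M$ molecules with copies of $\boldsymbol a_n$. The decoder estimates $u(i)$ by an integer nearest to $U(i)/(\xi s)$, where $\xi=K/M$.

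The equally spaced levels, the filler string and the rounding all come from [6, Sec. IV], and coordinate-wise decoding appears earlier in [11]. A union bound for uncoded levels is sketched in [6, Sec. III] under a Poisson approximation. Our only point here is that the union bound can be applied directly to the binomial counts (3), so that neither resampling nor an outer code is needed.

**Theorem 2.** *For positive integers $q,s$ with $nqs\le M$, the rounding code has $q^{n-1}$ codewords and, under noiseless sequencing,*

$$
\varepsilon_M\le 2n\exp\left\{-\frac{\xi s}{16q}\right\}. \tag{6}
$$

*Under (2), the choices $q=\lfloor\sqrt{M/n}/\log M\rfloor$ and $s=\lfloor\sqrt{M/n}\,\log M\rfloor$, made for all large $M$, give $\varepsilon_M\to0$ and (4).*

Section VI contains the proof. Once the reads are counted, decoding takes $n-1$ divisions and roundings.

## V. Proof of Theorem 1

Parts A and B prove Proposition 1, and Part C deduces the theorem.

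### A. The error probability

Let $\boldsymbol p$ be the stored codeword. By (3), $\hat Q(i)$ has mean $p(i)$ and variance at most $p(i)/K$. Two applications of the Cauchy–Schwarz inequality give

$$
\mathbb E\|\hat{\boldsymbol Q}-\boldsymbol p\|_1\le\sum_{i=1}^{n-1}\sqrt{\frac{p(i)}{K}}\le\sqrt{\frac nK}.
$$

Codewords are at least $2\delta$ apart, so the decoder is correct whenever $\|\hat{\boldsymbol Q}-\boldsymbol p\|_1<\delta$. Markov's inequality now gives (5).

### B. The number of codewords

Let $N$ be the number of points kept by the scan. Every point of $\mathcal G$ is within distance $2\delta$ of a kept point, since otherwise it would have been kept itself. Every point of $\mathcal S$ is within distance $n/M\le\delta$ of $\mathcal G$, as we see by rounding its coordinates down to multiples of $1/M$. Hence $\mathcal S$ is covered by $N$ closed $\ell_1$ balls of radius $3\delta$.

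The ball of radius $3\delta$ about the origin is the union of $2^{n-1}$ reflected copies of $3\delta\cdot\mathcal S$, one in each orthant. Therefore

$$
\operatorname{vol}(\mathcal S)\le N\cdot2^{n-1}(3\delta)^{n-1}\operatorname{vol}(\mathcal S).
$$

Since $0<\operatorname{vol}(\mathcal S)<\infty$, we get $N\ge(6\delta)^{-(n-1)}$.

### C. The choice of radius

Take $\delta=\sqrt{n/M}\,\log M$, which is at least $n/M$ for $M\ge3$. By (5),

$$
\varepsilon_M\le\frac{1}{\sqrt\xi\,\log M}\to0.
$$

Since $n/M=M^{\gamma-1}$, we have $\delta\to0$, and $|\mathcal C_M|=\lceil(6\delta)^{-(n-1)}\rceil$ satisfies

$$
\log|\mathcal C_M|=(n-1)\left[\frac{1-\gamma}{2}\log M-\log\log M-\log6\right]+O(1).
$$

Dividing by $n\log M=M^\gamma\log M$ gives (4). $\blacksquare$

## VI. Proof of Theorem 2

The encoder is well defined because $s\sum_i u(i)\le nqs\le M$. Fix a message and an index $i\in[n-1]$. The count $U(i)$ is binomial with mean $\mu=\xi s\,u(i)\le\xi sq$. We use the usual Chernoff argument. For $|\lambda|\le1$, the inequalities $1+x\le e^x$ and $e^\lambda-1-\lambda\le\lambda^2$ give

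$$
\mathbb E\big[e^{\lambda(U(i)-\mu)}\big]=e^{-\lambda\mu}\Big(1+\frac\mu K(e^\lambda-1)\Big)^K\le e^{\mu\lambda^2}.
$$

Rounding recovers $u(i)$ unless $|U(i)-\mu|\ge\xi s/2$. Markov's inequality with $\lambda=\pm1/(4q)$ bounds the probability of this event by

$$
2\exp\left\{\frac{\xi sq}{16q^2}-\frac{\xi s}{8q}\right\}=2\exp\left\{-\frac{\xi s}{16q}\right\}.
$$

Summing over $i$ proves (6).

The stated $q$ and $s$ are positive for large $M$. They satisfy $nqs\le M$ and $s/q=(1+o(1))\log^2M$. Since $n\le M$, the right side of (6) tends to zero. Finally, $\log|\mathcal C_M|=(n-1)\log q$ and $\log q=(\frac{1-\gamma}{2}+o(1))\log M$, which gives (4). $\blacksquare$

## VII. Summary and Future Work

For noiseless sequencing at a fixed coverage depth, the direct part of the Shomorony–Heckel conjecture follows from a variance bound and a greedy packing of the simplex. An uncoded rounding scheme attains the same scaling explicitly. We have not revisited the converse, which is due to [4].

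With noisy sequencing, the reads are drawn from a linear image of the stored frequency vector. The variance bound still applies, and the task becomes one of packing the image of the simplex. It would be interesting to see how much of the results for noisy sequencing in [6], [13], [14] can be recovered in this way.
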